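# Strong convergence of gradient projection methods for analytic control constrained problems under the strengthened Legendre condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study optimal control problems for ordinary differential equations with analytic data. The control set is compact and is defined by convex analytic inequalities of constant rank, as is any polytope. The Hamiltonian is assumed strongly convex in the control, but the cost may be nonconvex and the extremals may be degenerate and nonisolated. We prove a Łojasiewicz inequality in $L^2$ for these constrained problems. We deduce that the whole sequence of the progressively refining Runge-Kutta gradient projection method converges strongly to an extremal from every initial control, with an a posteriori error estimate. This holds for discrete controls with bounded divided differences and for a class of refining rules that includes periodic refining. The convexity in the control cannot be reduced to semidefiniteness: for a polynomial problem that is affine in one bounded control, the exact gradient projection method generates a sequence with no strong accumulation point.

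**Keywords:** optimal control, control constraints, gradient projection method, Łojasiewicz inequality, progressive refining, a posteriori error estimate.

## 1. Introduction

Convergence results for nonconvex control constrained problems are mainly of two kinds. Near a solution satisfying second order sufficient conditions, one has convergence of the gradient projection method (Dunn, 1996) and discretization error estimates (Dontchev, Hager and Veliov, 2000). Without such conditions, the results concern accumulation points (Schwartz and Polak, 1996), whose existence can sometimes be obtained by equicontinuity (see Caffier, Malisani and Pfeiffer, 2026, for a splitting method). Chryssoverghi (2005) introduced a progressively refining gradient projection method with non-matching Runge-Kutta schemes and piecewise polynomial controls, and showed that any strong accumulation point is extremal. He obtained convergence and an a posteriori estimate only for strongly convex unconstrained problems, and left open the estimate under constraints.

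In finite dimensions, the Łojasiewicz inequality makes bounded descent sequences converge for analytic data, with no nondegeneracy assumption (Absil, Mahony and Andrews, 2005; Attouch and Bolte, 2009). The argument extends to Hilbert spaces if the inequality is assumed (Frankel, Garrigos and Peypouquet, 2015). The usual way to prove it there is due to Simon (1983), and Scagliotti (2023) applied it to unconstrained control problems. It requires an analytic optimality equation, which a pointwise projection destroys: arcs on which a constraint is active can appear, merge and vanish under arbitrarily small perturbations. Constrained inequalities for particular obstacle energies were proved by Colombo, Spolaor and Velichkov (2020).

In this paper, we prove the inequality for control constrained problems with analytic data, a compact convex control set of constant rank, and a Hamiltonian strongly convex in the control (Theorems 4.1 and 4.2). No second order sufficient condition, strict complementarity, or hypothesis on the junction points is used. To our knowledge, this is new even for box constraints. In this class, and under a mild refining rule, the method of Chryssoverghi (2005) with bounded divided differences converges strongly from every initial control, and

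$$\|w_n-w^*\|_2\le C(|e_n|+h_n)^\sigma$$

for some $\sigma>0$ and all large $n$ (Theorem 6.1). Here $h_n$ is the step size and $e_n$ is computed by the method. Theorem 7.1 shows that for a Hamiltonian affine in the control, the exact method may have no strong accumulation point, even for polynomial data.

The proof convexifies the cost by a term of finite rank, in the spirit of the reduction of Amann (1979), and shows that the reduced function is subanalytic. This rests on a uniform bound for the number of switchings of a piecewise analytic system. Such bounds are due to Sussmann (1982); see also Brunovský (1980) and Shen (2010). We include a short proof of the version needed.

## 2. The continuous optimal control problem

We minimize $G(w):=g(y(T))$, where

$$y'=f(t,y,w)\ \text{ in } I:=[0,T],\qquad y(0)=y^0\in\mathbb R^p,$$

over $W:=\{w\in L^2(I,\mathbb R^q)\mid w(t)\in U \text{ a.e.}\}$. Integral costs are included by adding a state. We write $\|\cdot\|$ for Euclidean norms, $(\cdot,\cdot)_2$ and $\|\cdot\|_2$ for the inner product and norm of $L^2$, and $C$ for various positive constants.

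A map $F$ on an open set is *piecewise analytic* if it is continuous and, near each point, there are finitely many analytic maps $F_i$ with $F(x)\in\{F_1(x),\dots,F_r(x)\}$. Such maps are locally Lipschitz and stable under composition (Scholtes, 2012). We assume throughout:

**(A1)** The set $U=\{u\mid\psi_j(u)\le0,\ j=1,\dots,j_0\}$ is nonempty and compact, and the $\psi_j$ are convex and analytic. For every $u\in U$ and every set $J$ of indices active at $u$, the family $(\nabla\psi_j)_{j\in J}$ has constant rank near $u$.

**(A2)** The maps $f,f_y,g,\nabla g$ are defined everywhere and piecewise analytic, and $f_u$ is analytic. The states $y_w$, $w\in W$, exist on $I$ and are uniformly bounded.

The rank condition holds for all polytopes, and whenever the active gradients are independent. Besides analytic data, (A2) allows quadratic penalties for analytic state constraints.

For $x=(y,z)$, set

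$$H(t,x,u):=z^Tf(t,y,u),\qquad S(t,x,u):=\big(f(t,y,u),\,-f_y(t,y,u)^Tz\big).$$

Since $f(t,y,u)-f(t,y,0)$ is analytic, so are $H_u$ and $S_u$. The state and adjoint $x_w=(y_w,z_w)$ solve

$$x'=S(t,x,w),\qquad y(0)=y^0,\qquad z(T)=\nabla g(y(T)).$$

The $x_w$ are uniformly bounded and uniformly Lipschitz, and $\|x_w-x_v\|_\infty\le C\|w-v\|_2$. The directional derivative of $G$ is represented by $G'(w)=H_u(\cdot,x_w,w)$. This map is Lipschitz from $W$ to $L^2$, with some constant $L>0$, hence

$$G(v)\le G(w)+(G'(w),v-w)_2+\tfrac L2\|v-w\|_2^2. \tag{2.1}$$

Fix $\gamma>0$ and define the *gap*

$$E(w):=\max_{v\in W}\big[(G'(w),w-v)_2-\tfrac\gamma2\|v-w\|_2^2\big]\ge0 .$$

The maximum is attained at the pointwise projection $v(w):=P_U(w-G'(w)/\gamma)$. The function $E$ is bounded and continuous. Its zeros are the *extremal* controls, those with $(G'(w),v-w)_2\ge0$ for all $v\in W$. We denote their set by $\mathcal E$. Testing with $w+(\mu/\gamma)(v-w)$ gives, for $0<\mu\le\gamma$ and $v,w\in W$,

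$$(G'(w),w-v)_2-\tfrac\mu2\|v-w\|_2^2\le(\gamma/\mu)E(w). \tag{2.2}$$

Let $\Omega$ be the open set of $(t,x)$ at which $H_{uu}(t,x,u)$ is positive definite for every $u\in U$. On $\Omega\times\mathbb R^q$, define the continuous map

$$\Phi(t,x,\eta):=\arg\min_{u\in U}\,[H(t,x,u)+\eta^Tu].$$

A control $w\in W$ is *regular* if $(t,x_w(t))\in\Omega$ for all $t\in I$. Our global results use the strengthened Legendre condition in the following form:

**(L)** There is $\beta>0$ such that $H_{uu}(t,x_w(t),u)\ge\beta\,\mathrm{Id}$ for all $w\in W$, $t\in I$, $u\in U$.

For instance, (L) holds if the dynamics are affine in $u$ and the cost integrand is strongly convex in $u$. It then places no restriction on the dependence on the state or on the final cost.

**PROPOSITION 2.1** *Under (L), every sequence in $W$ with $E(w_n)\to0$ has a subsequence converging strongly to an extremal. The set $\mathcal E$ is nonempty and compact.*

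*Proof.* Set $u_w:=\Phi(\cdot,x_w,0)$. Strong convexity in $u$ gives $(G'(w),w-u_w)_2\ge\beta\|w-u_w\|_2^2$, so $\|w-u_w\|_2^2\le CE(w)$ by (2.2). The points $(t,x_w(t))$ lie in a compact subset of $\Omega$. Hence the $u_w$ are equicontinuous, and Ascoli's theorem gives the first assertion and the compactness of $\mathcal E$.

By (2.1), the step from $w$ to $w+\alpha(v(w)-w)$, with $\alpha=\min(1,\gamma/L)$, lowers $G$ by at least $\alpha E(w)$. As $G$ is bounded, $\inf E=0$, and so $\mathcal E\ne\emptyset$. ∎

## 3. Piecewise analytic systems

"Subanalytic" will mean globally subanalytic. This class contains the semialgebraic sets and the graphs of analytic maps restricted to compact boxes in their domains. It is closed under Boolean operations, products and projections, and each of its sets has finitely many connected components, all subanalytic (van den Dries and Miller, 1996).

A piecewise analytic map is subanalytic near each point. Indeed, partition a small box into connected subanalytic sets on which each $F_i-F_j$ vanishes everywhere or nowhere. By continuity, $F$ equals a single $F_i$ on each of them.

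We shall use two classical inequalities of Łojasiewicz (see van den Dries and Miller, 1996; Bolte, Daniilidis and Lewis, 2007). If $\varphi$ is $C^1$ and subanalytic near a critical point $a^*$ of a Euclidean space, there are $\theta\in[1/2,1)$ and $\rho\in(0,1/2]$ such that, near $a^*$,

$$|\varphi(a)-\varphi(a^*)|^\theta\le C\|\nabla\varphi(a)\|,\qquad \operatorname{dist}(a,\{\nabla\varphi=0\})\le C\|\nabla\varphi(a)\|^{2\rho}. \tag{3.1}$$

The next lemma is the analytic version of an argument of Ralph and Dempe (1995).

**LEMMA 3.1** *The map $\Phi$ is piecewise analytic.*

*Proof.* Fix $\pi_0=(t_0,x_0,\eta_0)$ and set $u_0:=\Phi(\pi_0)$. For an index set $J$, consider the system

$$H_u(t,x,u)+\eta+\sum_{j\in J}\lambda_j\nabla\psi_j(u)=0,\qquad \psi_j(u)=0,\ \ j\in J. \tag{3.2}$$

Call $J$ *basic* if the $\nabla\psi_j(u_0)$, $j\in J$, are independent and (3.2) holds at $(\pi_0,u_0)$ with some $\lambda\ge0$. The Jacobian in $(u,\lambda)$ is then nonsingular, because $H_{uu}+\sum\lambda_j\nabla^2\psi_j$ is positive definite. So (3.2) defines an analytic branch $u_J(\pi)$ near $\pi_0$.

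Let $\pi_k\to\pi_0$. The constant rank condition is a constraint qualification (Janin, 1984), so $\Phi(\pi_k)$ satisfies (3.2) for some $J$ and $\lambda\ge0$. By Carathéodory's theorem we can take the gradients independent, and along a subsequence $J$ is fixed. These constraints are active at $u_0$, and by (A1) their gradients are independent there too. Hence the multipliers converge, $J$ is basic, and $\Phi(\pi_k)=u_J(\pi_k)$ for large $k$ in the subsequence. Since the sequence was arbitrary, $\Phi$ is a selection of the basic branches near $\pi_0$. ∎

**LEMMA 3.2** *Given $\nu\ge0$, $d\ge1$ and $C_0$, there are $\tau>0$ and $N$ with the following property. Let $X=(X_0,\dots,X_\nu)$, $X_k\in\mathbb R^d$, solve $X'=A(t)X$ on a compact interval $J$ of length at most $\tau$. Suppose that $A$ is measurable, $\|A\|\le C_0$, and that its blocks satisfy $A_{k,k+1}=\mathrm{Id}$ and $A_{kj}=0$ for $j>k+1$. Then one can remove at most $N$ points from $J$ so that, on each remaining interval, either $X_0\equiv0$ or some component of $X_0$ has no zero.*

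*Proof.* We use a block form of Pólya's factorization of disconjugate equations (see Coppel, 1971). Fix $\varepsilon>0$ with $3\cdot12^\nu\varepsilon<d^{-1/2}$.

The fundamental matrix, normalized at a point $t_0\in J$, is $\mathrm{Id}+O(\tau)$. It factors as $PR$, where $P$ is block lower triangular with identity diagonal and $R$ is block upper triangular. Both factors are Lipschitz in $t$ and equal to $\mathrm{Id}+O(\tau)$. The matrix

$$R'R^{-1}=P^{-1}AP-P^{-1}P'$$

is block upper triangular, with diagonal blocks $R_{kk}'R_{kk}^{-1}$. The right-hand side shows that its blocks above the diagonal are those of $A$. Now $Y:=P^{-1}X=RX(t_0)$ solves $Y'=R'R^{-1}Y$. Setting $V_k:=R_{kk}^{-1}Y_k$, we obtain

$$V_\nu'=0,\qquad V_k'=R_{kk}^{-1}R_{k+1,k+1}V_{k+1}\ \ (k<\nu),\qquad X_0=R_{00}V_0. \tag{3.3}$$

Choose $\tau$ so that the matrices in (3.3) are within $\varepsilon$ of the identity.

Call $V$ *$\delta$-directed* on an interval if there is a unit vector $\lambda$ with $\big\|V/\|V\|-\lambda\big\|\le\delta$ wherever $V\ne0$. Multiplication by one of the above matrices increases $\delta$ by at most $2\varepsilon$.

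Suppose that $V'$ is $\delta$-directed on a compact interval, with $0<\delta<1$. Then $\lambda^TV'\ge(1-\delta)\|V'\|$, so the zero set of $V$ is connected or empty. Let $\|V\|$ attain its minimum $r$ at $t_1$, and set $s(t):=\int_{t_1}^t\|V'\|$. We have

$$\|V(t)-s(t)\lambda\|\le r+\delta|s(t)|.$$

Hence $V$ is $4\delta$-directed on each of the intervals $\{s\ge r/\delta\}$ and $\{s\le-r/\delta\}$. If $r>0$, cut the rest into at most $2\delta^{-2}+1$ arcs of length at most $\delta r$. On each of them $V$ is $2\delta$-directed, since $\|V\|\ge r$.

Apply this to (3.3) for $k=\nu-1,\dots,0$. We find that $V_k$ is $12^{\nu-k}\varepsilon$-directed on each of boundedly many intervals covering $J$, and that the zero set of $V_0$ has boundedly many components. So $X_0$ is piecewise $\delta$-directed with $\delta<d^{-1/2}$. On each piece, choose $i$ with $|\lambda_i|\ge d^{-1/2}$. The $i$-th component of $X_0$ vanishes there only where $X_0=0$, that is, where $V_0=0$. ∎

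**PROPOSITION 3.1** *Let $F$ be a piecewise analytic vector field, and suppose that the solution of $x'=F(x)$ starting at $x_0$ exists on $[0,T]$. Then the map $x(0)\mapsto x(T)$ is subanalytic near $x_0$.*

*Proof.* By compactness of the trajectory and composition, it suffices to treat the flow near one point for times at most some $\tau>0$. Let $F_1,\dots,F_r$ be the analytic pieces near this point. We claim that every such trajectory is a concatenation of boundedly many arcs of the $F_i$.

Let $\Gamma$ be a graph with vertices in $\{1,\dots,r\}$. Say that a trajectory *obeys* $\Gamma$ on an interval if, at every time of the interval:

- $x'=F_i(x)$ for some vertex $i$;
- $F_i(x)\ne F_j(x)$ for all distinct nonadjacent vertices $i,j$.

Every trajectory obeys the complete graph. We prove the claim for trajectories obeying $\Gamma$ by induction on the number of edges.

The sets of times at which the different components of $\Gamma$ are used are closed and disjoint. So only one component is used, and we may suppose $\Gamma$ connected. If it has no edge, there is a single arc.

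Otherwise, fix a vertex $i_0$. Let $\chi_0$ be the vector formed by the differences $F_i-F_j$ over all edges, and let $\chi_{k+1}$ be the derivative of $\chi_k$ along $F_{i_0}$. The ring of analytic germs is Noetherian, so

$$\chi_{\nu+1}=\sum_{k\le\nu}C_k\chi_k$$

for some $\nu$ and analytic matrices $C_k$. There are finitely many graphs, so one neighborhood serves for all these relations. Since $\Gamma$ is connected, $\|x'-F_{i_0}(x)\|\le C\|\chi_0(x)\|$. Therefore $X_k:=\chi_k(x(\cdot))$ satisfies

$$X_k'=X_{k+1}+B_k(t)X_0,\qquad k=0,\dots,\nu,$$

with uniformly bounded measurable $B_k$. After eliminating $X_{\nu+1}$, Lemma 3.2 applies. On an interval where $X_0\equiv0$, the trajectory is an arc of $F_{i_0}$. On any other interval of the lemma, it obeys $\Gamma$ with one edge deleted. This proves the claim.

Thus $x(t)=\xi$ if and only if there is a chain of boundedly many arcs of the $F_i$ from $x(0)$ to $\xi$, of total duration $t$, with $F=F_i$ along each arc. The flows of the $F_i$ are analytic and $F$ is subanalytic, so this condition defines a subanalytic set. ∎

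## 4. A Łojasiewicz inequality under control constraints

**THEOREM 4.1** *Assume (A1), (A2), and let $w^*$ be a regular extremal. There are $\theta\in[1/2,1)$, $\rho>0$ and $C$ such that, for all $w\in W$ in an $L^2$ neighborhood of $w^*$,*

$$|G(w)-G(w^*)|^{2\theta}\le CE(w),\qquad \operatorname{dist}(w,\mathcal E)\le CE(w)^\rho. \tag{4.1}$$

*Proof.* (i) *Convexification.* Set $x^*:=x_{w^*}$ and $W_\delta:=\{w\in W\mid\|w-w^*\|_2\le\delta\}$. There is $\mu\in(0,\gamma]$ such that, for all small $\delta$, we have $H_{uu}(t,x_w(t),u)\ge2\mu\,\mathrm{Id}$ on $I\times U$ for every $w\in W_\delta$. For $v,w\in W_\delta$ and $d:=w-v$, it follows that

$$(G'(w)-G'(v),d)_2\ge2\mu\|d\|_2^2-C\|x_w-x_v\|_\infty\|d\|_2 .$$

With $B(t):=S_u(t,x^*(t),w^*(t))$, we have pointwise

$$\|S(t,x_v,w)-S(t,x_v,v)-Bd\|\le C\big(\|x_v-x^*\|+\|w-w^*\|+\|v-w^*\|\big)\|d\|.$$

The integral of the right-hand side is at most $C\delta\|d\|_2$. Gronwall's inequality, applied forward to the state and then backward to the adjoint, gives

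$$\|x_w-x_v\|_\infty\le C\max_{t\in I}\Big\|\int_0^tB(s)d(s)\,ds\Big\|+C\delta\|d\|_2 .$$

Let $\Pi$ be the orthogonal projection onto the space $Z$ of step functions on a uniform partition of $I$. The rows of the matrices $1_{[0,t]}B$, $t\in I$, form a compact subset of $L^2$. So a fine enough partition makes the maximum at most $C\|\Pi d\|_2+\delta\|d\|_2$. All these constants are independent of $\delta$ and of the partition. Fix $\delta$ small, and then the partition. Young's inequality yields $\kappa>0$ with

$$(G'(w)-G'(v),d)_2+\kappa\|\Pi d\|_2^2\ge\mu\|d\|_2^2 .$$

Hence, for every $a\in Z$, the functional

$$G_a(w):=G(w)+\tfrac\kappa2\|\Pi w-a\|_2^2$$

is strongly convex on $W_\delta$ with modulus $\mu$. Let $w_a$ be its minimizer there, and set $\varphi(a):=G_a(w_a)$. The variational inequalities give $\mu\|w_a-w_{a'}\|_2\le\kappa\|a-a'\|_2$. From

$$G_{a'}(w_{a'})-G_a(w_{a'})\le\varphi(a')-\varphi(a)\le G_{a'}(w_a)-G_a(w_a)$$

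we see that $\varphi$ is $C^1$, with $\nabla\varphi(a)=\kappa(a-\Pi w_a)$. At $a^*:=\Pi w^*$ we have $w_{a^*}=w^*$, $\varphi(a^*)=G(w^*)$ and $\nabla\varphi(a^*)=0$.

(ii) *The function $\varphi$ is subanalytic near $a^*$.* For $(\zeta,\eta)\in\mathbb R^p\times Z$ in a small closed ball $\mathcal B$ centered at $(z_{w^*}(0),0)$, solve

$$x'=S(t,x,w),\qquad w(t)=\Phi(t,x(t),\eta(t)),\qquad x(0)=(y^0,\zeta). \tag{4.2}$$

By Lemma 3.1 this system is locally Lipschitz in $(x,\eta)$. At the center of $\mathcal B$ its solution is $(x^*,w^*)$. So for $\mathcal B$ small, the solution exists on $I$ and $w\in W_\delta$.

On each interval of the partition, adjoin $t$, the constant value of $\eta$, and the integral of $w$ to the variables. This gives an autonomous piecewise analytic system. By Proposition 3.1, after shrinking $\mathcal B$, the map $(\zeta,\eta)\mapsto(x(T),\Pi w)$ is subanalytic on $\mathcal B$. Consider the conditions

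$$z(T)=\nabla g(y(T)),\qquad \eta=\kappa(\Pi w-a). \tag{4.3}$$

If they hold, then $x=x_w$ and $(G'(w)+\eta,v-w)_2\ge0$ for all $v\in W$. Thus $w$ is stationary for the convex functional $G_a$ on $W_\delta$. Therefore $w=w_a$ and

$$\varphi(a)=g(y(T))+\|\eta\|_2^2/(2\kappa). \tag{4.4}$$

Conversely, if $a$ is near $a^*$, then $\|w_a-w^*\|_2<\delta$, so $w_a$ satisfies the variational inequality for $G_a$ on all of $W$. Its pointwise form shows that $w_a$ solves (4.2) and (4.3). The corresponding $(\zeta,\eta)$ lies in $\mathcal B$ by continuity. Near $a^*$, the graph of $\varphi$ is therefore a projection of the subanalytic set defined by (4.3) and (4.4). In particular, (3.1) holds.

(iii) *Return to $G$.* Let $w\in W$ be near $w^*$, and take $a:=\Pi w$. At $w$, the functionals $G_a$ and $G$ have the same value and the same gradient. Strong convexity, used at $w_a$ and at $w$, and (2.2) give

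$$\tfrac\mu2\|w-w_a\|_2^2\le G(w)-\varphi(a)\le(G'(w),w-w_a)_2-\tfrac\mu2\|w-w_a\|_2^2\le\tfrac\gamma\mu E(w).$$

Hence $\|\nabla\varphi(a)\|_2\le\kappa\|w-w_a\|_2\le CE(w)^{1/2}$. By (3.1),

$$|G(w)-G(w^*)|\le CE(w)+CE(w)^{1/(2\theta)}.$$

Since $E$ is bounded, this is the first inequality in (4.1).

Let $a'$ be a critical point of $\varphi$ nearest to $a$. It is near $a^*$, and (4.3) holds for $a'$ with $\eta=0$, so $w_{a'}\in\mathcal E$. By (3.1) again,

$$\|w-w_{a'}\|_2\le\|w-w_a\|_2+C\|a-a'\|_2\le CE(w)^\rho. \qquad ∎$$

**THEOREM 4.2** *Under (A1), (A2) and (L), the cost takes finitely many values on $\mathcal E$. Theorem 4.1 holds with the same $\theta$ and $\rho$ at all extremals, and for every $w\in W$*

$$\operatorname{dist}(G(w),G(\mathcal E))^{2\theta}\le CE(w),\qquad \operatorname{dist}(w,\mathcal E)\le CE(w)^\rho.$$

*Proof.* Cover the compact set $\mathcal E$ by finitely many open neighborhoods from Theorem 4.1. By (4.1), the extremals in each of them have the same cost. Take the largest $\theta$ and the smallest $\rho$. Outside these neighborhoods, $E$ has a positive lower bound by Proposition 2.1, while both left-hand sides are bounded. ∎

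## 5. Discretizations

We use the discretization of Chryssoverghi (2005). At iteration $n$, the interval $I$ is divided into equal subintervals of length $h_n$. We suppose that $h_n\to0$ and $h_{n+1}\in\{h_n,h_n/M\}$, with an integer $M\ge2$.

Each subinterval carries $l+1$ equidistant nodes and a fixed quadrature rule with positive weights, exact for constants. The composite rule defines an inner product $(\cdot,\cdot)_n$. On piecewise polynomials of degree at most $l$, its norm $\|\cdot\|_n$ is uniformly equivalent to $\|\cdot\|_2$.

Fix $L'\in[0,\infty)$. Let $W_n$ be the convex set of possibly discontinuous piecewise polynomials of degree at most $l$ whose nodal values lie in $U$ and have, within each subinterval, first divided differences bounded by $L'$. For $w\in W_n$, let $\hat w\in W$ be the step function given by the first nodal value on each subinterval. Then

$$\|w-\hat w\|_\infty\le Ch_n. \tag{5.1}$$

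A consistent explicit Runge-Kutta scheme, with stage times in the current subinterval, defines the discrete state and the discrete cost $G_n(w)$. The same scheme is applied backward to the adjoint equation. Intermediate states and adjoints may be given by any formula that stays within $O(h_n)$ of the adjacent mesh values. The resulting nodal values of $f_u^Tz$ define the approximate gradient $D_n(w)$. It need not be the gradient of $G_n$.

**LEMMA 5.1** *Uniformly in $n$ and $v,w\in W_n$:*

*(i) $G_n(w)=G(\hat w)+O(h_n)$.*

*(ii) We have*

$$(D_n(w),v-w)_n+\tfrac\gamma2\|v-w\|_n^2=(G'(\hat w),\hat v-\hat w)_2+\tfrac\gamma2\|\hat v-\hat w\|_2^2+O(h_n),$$

*and the minimum of the left-hand side over $v\in W_n$ is $-E(\hat w)+O(h_n)$.*

*(iii) The projection $w^+$ of $w$ onto $W_{n+1}$ in the norm $\|\cdot\|_{n+1}$ satisfies*

$$\|w^+-w\|_\infty+|G_{n+1}(w^+)-G_n(w)|\le C_1(h_n-h_{n+1}).$$

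*Proof.* By (5.1), a Runge-Kutta step with control $w$ differs by $O(h_n^2)$ from the exact step with the constant control $\hat w$. For small $h_n$, the discrete Gronwall inequality shows that the discrete state, and then the discrete adjoint, stay within $O(h_n)$ of $x_{\hat w}$. The finitely many coarser meshes are absorbed in the constant. This gives (i).

It also shows that the nodal values of $D_n(w)$ differ by $O(h_n)$ from $G'(\hat w)$ throughout the corresponding subinterval. This gives the identity in (ii). The functions $\hat v$ range over all $U$-valued step functions on the mesh, and $v(\hat w)$ oscillates by $O(h_n)$ on each subinterval. The assertion on the minimum follows.

In (iii), $w^+=w$ unless the mesh is refined. In that case, the projection acts separately on each new subinterval. There the nodal vector of $w$ is within $O(h_n)$ of a constant feasible vector, by (5.1), so the projection moves it by $O(h_n)$. Now use (i), the Lipschitz continuity of $G$, and $h_n\le2(h_n-h_{n+1})$. ∎

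## 6. Approximate gradient projection method

**Algorithm** (Chryssoverghi, 2005)

*Step 1.* Choose $b,c\in(0,1)$, $s\in(0,1]$ and $w_1\in W_1$. Set $n:=1$.

*Step 2.* Let $v_n$ minimize $(D_n(w_n),v-w_n)_n+\frac\gamma2\|v-w_n\|_n^2$ over $W_n$, and let $e_n\le0$ be the minimum.

*Step 3.* Let $\alpha_n$ be the first $\alpha$ among $s,cs,c^2s,\dots$ with

$$G_n(w_n+\alpha(v_n-w_n))-G_n(w_n)\le\alpha be_n,$$

or $\alpha_n:=0$ if there is none. Set $\tilde w_n:=w_n+\alpha_n(v_n-w_n)$.

*Step 4.* Choose $h_{n+1}$, and project $\tilde w_n$ onto $W_{n+1}$ to obtain $w_{n+1}$. Increase $n$ and return to Step 2.

The *exact method* uses $W,G,G'$ and the $L^2$ inner product instead. For it we set $h_n:=0$ and $\hat w:=w$, and all results of this section apply.

Consider the following condition on the refining rule:

**(R)** There is $K$ such that, on each mesh, at most $K$ iterations satisfy $|e_n|<h_n$.

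It holds if the mesh is refined periodically, as in the computations of Chryssoverghi (2005). It also holds if the mesh is refined whenever $|e_n|<h_n$, and for the exact method.

**LEMMA 6.1** *The sequence $V_n:=G_n(w_n)+C_1h_n$ satisfies*

$$V_n-V_{n+1}\ge b\alpha_n|e_n|,\qquad |e_n|\le C(V_n-V_{n+1}+h_n). \tag{6.1}$$

*Moreover, $e_n\to0$, $E(\hat w_n)\to0$, and*

$$\|\tilde w_n-w_n\|_2\le C\alpha_n|e_n|^{1/2}. \tag{6.2}$$

*Proof.* The first inequality follows from Step 3 and Lemma 5.1 (iii). Set $\bar\alpha:=\min(s,\gamma/L)$. For $0<\alpha\le\bar\alpha$, Lemma 5.1 and (2.1) give

$$G_n(w_n+\alpha(v_n-w_n))-G_n(w_n)\le\alpha e_n+Ch_n .$$

If $|e_n|\ge Ch_n/((1-b)c\bar\alpha)$, the test in Step 3 therefore holds on $[c\bar\alpha,\bar\alpha]$. This interval contains a trial value, so $\alpha_n\ge c\bar\alpha$. The second inequality in (6.1) follows.

As $V_n$ is bounded and nonincreasing, $e_n\to0$. Then $E(\hat w_n)\to0$ by Lemma 5.1 (ii). Finally, strong convexity in Step 2 gives $\frac\gamma2\|v_n-w_n\|_n^2\le|e_n|$, which yields (6.2). ∎

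**THEOREM 6.1** *Assume (A1), (A2) and (R). Suppose that (L) holds or, more generally, that $(w_n)$ has a regular strong accumulation point.*

*(i) We have $\sum_n\|w_{n+1}-w_n\|_2<\infty$, and $(w_n)$ converges strongly in $L^2$ to an extremal $w^*$.*

*(ii) Let $\theta$ be the exponent of Theorem 4.1 at $w^*$, and $\sigma:=(1-\theta)/(2\theta)$. For all large $n$,*

$$\|w_n-w^*\|_2\le C(|e_n|+h_n)^\sigma .$$

*(iii) Suppose that the mesh is refined at least once every $K$ iterations, or that the method is exact. Then $\|w_n-w^*\|_2$ decays geometrically if $\theta=1/2$, and is $O(n^{-(1-\theta)/(2\theta-1)})$ otherwise.*

*Under (L), the exponent $\theta$ can be chosen independently of the initial control. In that case we also have, for every $n$ and even without (R),*

$$\operatorname{dist}(w_n,\mathcal E)\le C(|e_n|+h_n)^\rho,$$

*with $C$ and $\rho$ independent of the initial control.*

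*Proof.* Under (L), Lemma 6.1, Proposition 2.1 and (5.1) provide a strong accumulation point, and it is regular. In either case, let $w^*$ be such a point. By Lemma 6.1 it is extremal, and $\Delta_n:=V_n-G(w^*)$ decreases to zero.

Whenever $\hat w_n$ lies in the neighborhood of Theorem 4.1, that theorem and Lemma 5.1 give

$$\Delta_n^{2\theta}\le C(|e_n|+h_n). \tag{6.3}$$

If also $|e_n|\ge h_n$ and $\Delta_n>0$, then concavity and (6.1)–(6.3) yield

$$\Delta_n^{1-\theta}-\Delta_{n+1}^{1-\theta}\ge(1-\theta)\Delta_n^{-\theta}\,b\alpha_n|e_n|\ge C^{-1}\alpha_n|e_n|^{1/2}\ge C^{-1}\|\tilde w_n-w_n\|_2 .$$

If $\Delta_n=0$, then $\alpha_ne_n=0$, so $\tilde w_n=w_n$.

At an iteration with $|e_k|<h_k$, (6.2) gives $\|\tilde w_k-w_k\|_2\le Ch_k^{1/2}$. By (R), these steps with $k\ge n$ have total length at most

$$CK\sum_{j\ge0}(h_nM^{-j})^{1/2}\le Ch_n^{1/2}.$$

The projections of Step 4 contribute at most $Ch_n$, by Lemma 5.1 (iii). So, as long as $\hat w_n,\dots,\hat w_m$ lie in the neighborhood,

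$$\sum_{k=n}^m\|w_{k+1}-w_k\|_2\le C\big(\Delta_n^{1-\theta}+h_n^{1/2}\big). \tag{6.4}$$

Choose $n$ so that $\|w_n-w^*\|_2$, $\Delta_n$ and $h_n$ are all small. By induction on $m$, (6.4) and (5.1) keep all later $\hat w_m$ in the neighborhood. This proves (i).

For every large $n$, the right-hand side of (6.4) now bounds $\|w_n-w^*\|_2$. Since $\sigma\le1/2$, (6.3) gives (ii).

In (iii), we have $h_n\le C\lambda^n$ for some $\lambda\in(0,1)$. Set $\Lambda_n:=\Delta_n+\lambda^n$. By (6.1) and (6.3), for large $n$,

$$\Lambda_n-\Lambda_{n+1}\ge C^{-1}(|e_n|+\lambda^n)\ge C^{-1}\Lambda_n^{2\theta}.$$

If $\theta=1/2$, then $\Lambda_n$ decays geometrically. Otherwise, convexity shows that $\Lambda_n^{1-2\theta}$ increases by at least a fixed amount at each step, so $\Lambda_n=O(n^{-1/(2\theta-1)})$. By (6.4), $\|w_n-w^*\|_2\le C\Lambda_n^{1-\theta}$, which gives (iii).

The last assertions follow from Theorem 4.2, Lemma 5.1 (ii) and (5.1). ∎

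## 7. Examples

In all examples, $I=[0,1]$ and the initial state is zero.

**a)** Constraints can worsen the exponent even for a convex quadratic cost. Take $U=[-1,1]$, $y'=tw$ and $G(w)=\frac12\|w\|_2^2-\frac32y(1)^2$. Condition (L) holds, and $w^*(t)=t$ is optimal with cost zero. Set

$$r_\varepsilon:=\max(0,(1+\varepsilon)t-1),\qquad w_\varepsilon:=(1+\varepsilon)t-r_\varepsilon .$$

Then $G(w_\varepsilon)\sim\varepsilon^3/6$ and $G'(w_\varepsilon)=-r_\varepsilon+O(\varepsilon^2)$. Since $w_\varepsilon=1$ where $r_\varepsilon>0$, we get $E(w_\varepsilon)=O(\varepsilon^4)$. Hence (4.1) requires $\theta\ge2/3$.

**b)** Take $U=[-1,1]$, $y'=w$ and $G(w)=\frac12\|w\|_2^2-\frac12y(1)^2+g_0(y(1))$, with $g_0'(0)=0$. For small constant controls $w\equiv a$, we have $G=g_0(a)$ and $E=g_0'(a)^2/(2\gamma)$. The choice $g_0(a)=a^{2k}$ shows that no $\theta<1$ serves all problems. The choice $g_0(a)=e^{-1/a^2}$ shows that (4.1) fails for $C^\infty$ data.

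**c)** Take $U=[-5,5]$ and

$$y_1'=w,\quad y_2'=y_1,\quad y_3'=y_1^2,\quad y_4'=y_2,\quad y_5'=y_2^2,$$

$$G(w):=(Q_2-Q_1^2)^2+\tfrac1{16}Q_1^4,$$

where $Q_1:=y_3(1)$ and $Q_2:=y_2(1)^2-2y_2(1)y_4(1)+y_5(1)$. This polynomial problem satisfies (A1) and (A2), and has $H_{uu}=0$. Its unique optimal control is $w=0$.

We show that the iterates can drift to ever higher frequencies at a fixed amplitude. A similar drift was found by Ball et al. (1991) in a nonlocal model whose energy has no minimizer. Here the cost is weakly continuous on $W$ and its minimum is attained.

**THEOREM 7.1** *For Example (c) and every $\gamma\ge L$, there is an analytic initial control for which the exact method with $s=1$ satisfies*

$$G(w_n)\to0,\qquad w_n\to0\ \text{weakly},\qquad \|w_n\|_2^2\ge2/3\ \text{ for all } n.$$

*In particular, $(w_n)$ has no strong accumulation point in $L^2$.*

*Proof.* The operator $(Aw)(t):=y_2(1)-y_2(t)$ has the orthonormal eigenbasis $\xi_k=\sqrt2\cos\omega_kt$, $k\ge0$, where $\omega_k=(k+\frac12)\pi$. Its eigenvalues are $\lambda_k=\omega_k^{-2}<1$. We have $Q_m=(A^mw,w)_2$ for $m=1,2$, and we use this formula to define $Q_m$ for $m\le6$.

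Set $r:=Q_2/Q_1^2-1$. Then

$$G'(w)=4Q_1^2\big[rA^2w-(2r-\tfrac18)Q_1Aw\big].$$

By (2.1), Step 3 accepts $\alpha=1$. So, if the projection is inactive, one iteration multiplies the $k$-th coefficient of $w$ by $P(\lambda_k)$, where

$$P(\lambda):=1-\tfrac4\gamma Q_1^2\big[r\lambda^2-(2r-\tfrac18)Q_1\lambda\big].$$

Let $\mathcal C$ be the set of functions $w=\sum_{k\ge k_0}a_k\xi_k$ with $0\le r\le1/2$ and

$$a_k=e^{\ell(\lambda_k)},\qquad \ell(\lambda)=-1/\lambda+\chi(\lambda),$$

for some continuous concave $\chi$ on $[0,1]$. Below, $o(1)$ refers to $k_0\to\infty$, uniformly on $\mathcal C$.

(i) *Concentration.* Let $w\in\mathcal C$, and let $a_j$ be its largest coefficient. For $d:=|k-j|\ge2$, let $i=j\pm1$ lie between $j$ and $k$. Write Newton's interpolation formula for $\ell(\lambda_k)$ with nodes $\lambda_j,\lambda_i$. The linear term is nonpositive, because $a_i\le a_j$. The second divided difference is at most $-1/(\lambda_i\lambda_j\lambda_k)$. Hence

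$$\ell(\lambda_k)-\ell(\lambda_j)\le-\frac{(\omega_j^2-\omega_k^2)(\omega_i^2-\omega_k^2)}{\omega_k^2}\le-(\omega_j-\omega_k)(\omega_i-\omega_k).$$

Therefore, for all $k\ge k_0$,

$$a_k\le a_j\,e^{-\pi^2d(d-1)}. \tag{7.1}$$

In particular, $\|w\|_\infty\le\sqrt2\sum a_k\le4.3\|w\|_2$. The ratio $\lambda_k/\lambda_j$ lies between $(1+d/k_0)^{-2}$ and $(1+d/k_0)^2$, so (7.1) gives

$$Q_m=\lambda_j^m\|w\|_2^2\,(1+o(1)),\qquad m\le6. \tag{7.2}$$

Consequently,

$$\|w\|_2^2=\frac{1+o(1)}{1+r},\qquad \lambda_j=(1+r+o(1))Q_1,\qquad Q_1=o(1). \tag{7.3}$$

For large $k_0$, we thus have $\|w\|_\infty\le4.5$ on $\mathcal C$.

(ii) *Invariance.* On $[0,1]$, the polynomial $P$ is concave and equals $1+o(1)$. So $\log P$ is concave, and $w^+:=w-G'(w)/\gamma$ again has coefficients of the required form. Also $\|w^+\|_\infty\le4.3+o(1)$, so the projection is inactive.

Expanding $P^2$ and using (7.2) and (7.3), we obtain for $m=1,2$

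$$\frac{Q_m^+}{Q_m}=1-\tau\big(r^2-r+\tfrac18+o(1)\big),\qquad \tau:=\tfrac8\gamma(1+r)Q_1^4=o(1).$$

Hence

$$\frac{1+r^+}{1+r}=1+\tau\big(r^2-r+\tfrac18+o(1)\big).$$

The polynomial $r^2-r+\frac18$ is positive on $[0,\frac18]$ and negative on $[\frac14,\frac12]$, and $r^+-r=o(1)$. So $r^+\in[0,\frac12]$ for large $k_0$. Fix such a $k_0$. Then $\mathcal C$ is invariant.

Choose $w_1$ as the positive multiple of $\sum_{k\ge k_0}e^{-\omega_k^2}\xi_k$ for which $r=1/4$. It is analytic and belongs to $\mathcal C$. By the Cauchy-Schwarz inequality, $\|w_n\|_2^2\ge Q_1^2/Q_2\ge2/3$ for every $n$.

(iii) *The limit.* The costs $G(w_n)=(r^2+\frac1{16})Q_1^4$ are nonincreasing. Suppose that their limit is positive. Then $Q_1$ is bounded below, so $j$ is bounded by (7.3), and $(w_n)$ is precompact by (7.1).

Each accumulation point is extremal by Lemma 6.1 and is bounded by $4.5$, so its gradient vanishes. Thus $r\lambda_k=(2r-\frac18)Q_1$ whenever its $k$-th coefficient is nonzero. This forces $r>0$ and leaves a single mode. The point is therefore $(1+r)^{-1/2}\xi_k$, with $r^2-r+\frac18=0$ and $k$ bounded.

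There are finitely many such points, and $\|w_{n+1}-w_n\|_2\to0$ by Lemma 6.1. So $(w_n)$ converges to one of them. At this limit,

$$P(\lambda_{k+1})=1+\tfrac4\gamma Q_1^2\,r\lambda_{k+1}(\lambda_k-\lambda_{k+1})>1 .$$

The positive coefficient $a_{k+1}$ of $w_n$ is then eventually increasing, although it tends to zero. This is a contradiction.

Hence $G(w_n)\to0$ and $Q_1=\sum\lambda_ka_k^2\to0$. Each coefficient tends to zero, so the bounded sequence $(w_n)$ tends to zero weakly. ∎

## 8. Final comments

Under (A1), (A2), (L) and (R), the strong accumulation points required in Chryssoverghi (2005) exist and reduce to a single limit. An a posteriori estimate then holds despite the constraints and the nonconvexity. The limit is extremal, but need not be optimal. Theorems 4.1 and 4.2 concern the problem itself, so they are also available for the analysis of other descent methods.

The exponents and constants are not explicit, and Example (b) excludes a universal exponent. We have used only first order consistency, so the estimates do not reflect the full order of the Runge-Kutta scheme. Theorem 7.1 concerns the exact method only. We do not know whether convergence persists for all compact convex semialgebraic control sets, for instance those with a circular conical point.
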